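# How Much Must a Truthful Mechanism Waste?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several of the best known truthful-in-expectation mechanisms leave resources unused, and Dobzinski and Vondrák proved hardness results for settings that forbid this. We ask how much waste is needed.

We study public projects in which between $k-s$ and $k$ out of $m$ projects must be built. Valuations are explicit coverage functions with integer weights and polynomially bounded total value. Mechanisms are truthful in expectation, individually rational, never pay the bidders, and run in expected polynomial time. When $k$ is a fixed power of $m$, the optimal approximation ratio is $\max\{1/k,\sqrt{s/k},k/m\}$ up to a factor of $m^\epsilon$, unless $NP=RP$. Thus permission to leave *one* slot empty improves the worst-case ratio from about $m^{-1/2}$ to about $m^{-1/3}$. For $s=\sigma k$ with constant $0<\sigma\le 1/e$, we find the exact threshold: it is the solution $\alpha$ of $-\alpha-\ln(1-\alpha)=\sigma$.

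Multi-unit auctions need no waste at all. We give a truthful-in-expectation approximation scheme that always allocates every item and runs in fully polynomial expected time.

## 1 Introduction

How much of its resources must a computationally efficient truthful mechanism throw away? With monotone valuations an approximation algorithm never needs to leave anything unused. A truthful mechanism may need to, because handing out the leftovers changes what a bidder can gain by lying.

The clearest example is the *combinatorial public project* problem [11]. There are $m$ projects and $n$ bidders with valuations $v_i:2^{[m]}\to\mathbb R_+$, and we wish to choose one set $S$ maximizing $\sum_i v_i(S)$. The *flexible* problem requires $|S|\le k$ and the *exact* problem requires $|S|=k$. We write approximation ratios as fractions of the optimum.

For coverage valuations, Dughmi [5] gave a truthful-in-expectation $(1-1/e)$-approximation for the flexible problem, using the convex rounding framework of [6]. It may leave about $k/e$ slots empty. For the exact problem, Dobzinski and Vondrák [4] ruled out every constant ratio unless $NP\subseteq P/poly$. A ratio of $\Omega(m^{-1/2})$ is achievable there [12]. Essentially matching bounds were known for deterministic mechanisms with coverage valuations [1], and for truthful-in-expectation mechanisms with general submodular valuations given by value oracles [2]. In the latter model even the flexible problem is hard [7].

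These results concern the two extremes, and do not say whether truthfulness needs a constant fraction of the budget or only a few spare slots. We therefore introduce *public projects with slack $s$*, where every outcome must satisfy $k-s\le |S|\le k$.

**Our main results** Throughout, mechanisms are individually rational in expectation and charge nonnegative payments. *Efficient* means expected polynomial time, as in [5]. Coverage valuations have integer weights, and $W=\sum_i v_i([m])$ is their total value. For unweighted coverage, the language of [4], $W$ is at most the input size. Let
$$\beta(m,k,s)=\max\Big\{\frac1k,\ \sqrt{\frac sk},\ \frac km\Big\}.$$

- For every slack $s$ there is a truthful-in-expectation mechanism with ratio $\beta/256$. It is efficient when $W\le 2^{k/4}$ (Theorem 2.1).

- For $k=\lfloor m^\kappa\rfloor$ with $\kappa\in(0,1)$ a fixed rational, and for every slack, no efficient truthful-in-expectation mechanism has ratio $m^\epsilon\beta$ unless $NP=RP$. This holds for one bidder and $W\le5m^3$ (Theorem 3.1).

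- For slack $\sigma k$ with constant $0<\sigma\le1/e$, let $\alpha$ solve $-\alpha-\ln(1-\alpha)=\sigma$. Every constant ratio below $\alpha$ is efficiently achievable when $mW\le2^{c k}$, for a suitable constant $c>0$. No constant ratio above $\alpha$ is, unless $NP=RP$ (Theorem 4.1).

Take the worst case over $k$, with $W$ polynomial in $m$. With no slack the optimal exponent of $m$ is $-1/2$, which sharpens the superconstant bound of [4] to a tight one. With slack one it is $-1/3$. At the other end, a slack of 1% buys about 13% of the optimal welfare. To approach the ratio $1-1/e$, a slack of about $k/e$ is necessary.

**Results for multi-unit auctions** Dobzinski and Dughmi [3] gave a truthful-in-expectation FPTAS for multi-unit auctions, and Vöcking [13] gave a universally truthful approximation scheme. Both leave items unallocated. If two bidders must share all the items, $1/2$ is a barrier for deterministic mechanisms [10]. Unless $NP=RP$, it is also a barrier for maximal-in-distributional-range (MIDR) mechanisms, which maximize welfare over a fixed set of lotteries [4, Theorem 5.1]. The proof of the latter result also covers expected polynomial time. We show that the restriction to MIDR mechanisms is essential.

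- For any number of bidders there is a truthful-in-expectation $(1-\epsilon)$-approximation that always allocates all items and takes expected time $\mathrm{poly}(n,\log m,1/\epsilon)$ (Theorem 5.1).

**On the techniques** The mechanism of [5] draws projects independently and loses a slot whenever a draw repeats. These losses make its objective concave. We refill all such slots, which destroys concavity. We then restore it by emptying at most $s$ slots, with probabilities governed by the collision probability $\|x\|_2^2$ of the sampling distribution. The square root in $\beta$ is a birthday bound.

The hardness proofs use the random relabeling idea of [4]. For the polynomial bound we reduce from independent set, where Turán's theorem produces the same square root.

For multi-unit auctions we favor numbers divisible by high powers of two, following [3] and the additive version of that idea in [13]. The new step is to pay this bonus by moving probability between allocations that waste nothing. Random bidder weights make it unlikely that the bonus is too small to be useful.

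**Open questions** Can the bound on $W$ be removed from our running-time guarantees? What is the threshold for linear slack if the quota need only hold in expectation? Can the multi-unit scheme be made to run in worst-case polynomial time?

## 2 Truthful-in-Expectation Mechanisms for Public Projects with Slack

**Theorem 2.1.** *For all integers $0\le s\le k\le m$ with $k\geq1$, there is a truthful-in-expectation mechanism for coverage valuations that always builds between $k-s$ and $k$ projects and has ratio at least $\beta(m,k,s)/256$. It runs in expected polynomial time on inputs with $W\le2^{k/4}$.*

**Proof sketch** We make about $\sqrt{sk}$ draws, each of which yields a project, a blank, or one of $s$ dummies. A dummy occupies a slot and builds nothing. All remaining slots are filled from a fixed pool. We show that the probability of missing an element is convex in the sampling distribution, unless much of the pool covers that element. In that case the failure of convexity is exponentially small, and a quadratic penalty absorbs it.

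### 2.1 The Bidding Language

A coverage valuation is a list of elements. Each has a positive integer weight and a nonempty set $N\subseteq[m]$ of projects that cover it. The value of $S$ is the total weight of the elements with $N\cap S\ne\emptyset$. We write $OPT$ for the best welfare of a $k$-set.

### 2.2 From Lotteries to Mechanisms

For a set $Q$ of at least $k$ projects, let
$$K=\Big\{x\in[0,1/k]^Q:\ \sum_jx_j=1\Big\}.$$
Norms are Euclidean unless marked, so $\|x\|^2\le1/k$ on $K$. For a function $F$, a point $x\in K$ and a direction $d$ with $\sum_jd_j=0$, we write $F''$ for the second derivative of $F(x+\lambda d)$ at $\lambda=0$.

A *lottery scheme* assigns to each $x\in K$ a distribution $D_x$ over feasible sets, as follows. It makes at most $k$ independent draws from a distribution $y(x)$ on $O(m)$ symbols, whose entries are explicit rational polynomials of degree at most two. It then applies an efficient randomized procedure that depends on neither $x$ nor the bids. Define the polynomial
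$$M_N(x)=\Pr_{S\sim D_x}[S\cap N=\emptyset].$$
The next lemma is a routine variant of convex rounding [5, 6], and is proved in Appendix A.

**Lemma 2.2.** *Suppose that every $M_N$ can be evaluated in polynomial time and satisfies $M_N''\ge-\zeta\|d\|^2$. Then there is a truthful-in-expectation mechanism that samples from some $D_x$ and has expected welfare at least*
$$\max_{x\in K}\mathbf E_{S\sim D_x}\Big[\sum_iv_i(S)\Big]-\frac{OPT}{16k}.$$
*It is efficient on inputs with $\zeta W\le1/16$.*

### 2.3 The Lottery

Assume for now that $s\ge1$, $k\ge256$ and $m\ge3k$. Set $r=\lfloor\sqrt{sk}/8\rfloor$, so $2\le r\le k/8$. Fix a *pool* $P$ of $2k$ projects and let $Q=[m]\setminus P$. Add a set $G$ of $s$ *dummies* and a *blank* symbol $\bot$. For $x\in K$ define
$$y_j=\frac{x_j}4\quad(j\in Q),\qquad y_g=\frac{r\|x\|^2}{s}\quad(g\in G),\qquad y_\bot=\frac34-r\|x\|^2 .$$
This is a probability distribution with $y_\bot\ge1/2$ and $ry_g\le1/64$.

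Make $r$ independent draws from $y$, and let $T_i$ be the set of non-blank symbols among the first $i$ draws. The outcome $S$ consists of $T_r\cap Q$ and a uniformly random subset of $P$ of size $k-|T_r|$. Thus $|S|=k-|T_r\cap G|$, which always lies between $k-s$ and $k$.

**Lemma 2.3.** *If $|N\cap P|\le k/2$, then $M_N$ is convex on $K$. For every $N$ we have $M_N''\ge-k^2(3/4)^k\|d\|^2$.*

*Proof.* Let $q=|N\cap P|$. If $|T_r|=t$, then $k+t$ pool projects are not built. Define
$$h(t)=\binom{k+t}{q}\Big/\binom{2k}{q},\qquad \Delta(t)=h(t+1)-h(t)=\binom{k+t}{q-1}\Big/\binom{2k}q ,$$
with $\Delta=0$ when $q=0$. Then $M_N(x)=\mathbf E[\phi(T_r)]$, where $\phi(T)=\mathbf 1[T\cap N=\emptyset]\,h(|T|)$.

Let dots denote derivatives in direction $d$, and let $T+\bot=T$. Differentiating the product of the $r$ draw probabilities gives $M_N''=I_1+I_2$, where
$$I_1=r\sum_a\ddot y_a\,\mathbf E[\phi(T_{r-1}+a)],\qquad I_2=r(r-1)\sum_{a,b}\dot y_a\dot y_b\,\mathbf E[\phi(T_{r-2}+a+b)] .$$
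From now on write $T=T_{r-2}$. Fix a dummy $g$ and put
$$B=\mathbf E\big[\mathbf 1[T\cap N=\emptyset]\,\Delta(|T|)\big],\qquad B_0=\mathbf E\big[\mathbf 1[T\cap N=\emptyset,\ g\notin T]\,\Delta(|T|)\big].$$

**Claim 2.4.** $I_1\ge r^2\|d\|^2B_0\geq 0$.

*Proof.* Each dummy has $\ddot y_g=2r\|d\|^2/s$, the blank has $\ddot y_\bot=-2r\|d\|^2$, and all other second derivatives vanish. By symmetry among the dummies,
$$I_1=2r^2\|d\|^2\,\mathbf E[\phi(T_{r-1}+g)-\phi(T_{r-1})].$$
The difference inside the expectation is nonnegative. The event that draw $r-1$ is blank contributes $y_\bot B_0\ge B_0/2$. □

**Claim 2.5.** $I_2\ge-\frac18r^2\|d\|^2\,\mathbf E\big[\mathbf 1[T\cap N=\emptyset]\,(\Delta(|T|)+\Delta(|T|+1))\big]$.

*Proof.* Since $\|x\|^2\le1/k$ and $r^2\le sk/64$,
$$\Lambda:=\sum_{a\in Q\cup G}\dot y_a^2=\frac{\|d\|^2}{16}+\frac{4r^2\langle x,d\rangle^2}{s}\le\frac{\|d\|^2}8 .$$
Sets $T$ that meet $N$ contribute nothing to $I_2$. Fix a set $T$ of size $t$ that avoids $N$, and let $F=(Q\cup G)\setminus(T\cup N)$. Put
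$$\tau=\dot y_\bot+\sum_{a\in T}\dot y_a,\qquad \mu=\sum_{a\in F}\dot y_a,\qquad h_i=h(t+i),\qquad L=k+t.$$
Grouping the pairs $(a,b)$ by the number of new symbols they add gives
$$\sum_{a,b}\dot y_a\dot y_b\,\phi(T+a+b)=\big(h_0\tau^2+2h_1\tau\mu+h_2\mu^2\big)-\Delta(t+1)\sum_{a\in F}\dot y_a^2. \tag{1}$$
The last term is at least $-\Delta(t+1)\Lambda$.

If $h_2=0$, the bracket vanishes. Otherwise its minimum over $\mu$ is $-(h_1^2/h_2-h_0)\tau^2$. The binomial identities $h_1/h_2=1-q/(L+2)$ and $qh_1=(L+1)\Delta(t)$ give
$$\frac{h_1^2}{h_2}-h_0=\Delta(t)-\frac{qh_1}{L+2}=\frac{\Delta(t)}{L+2}.$$
Since $\dot y_\bot=-\sum_{a\in G}\dot y_a$, we have $\tau=\sum_{a\in T\cap Q}\dot y_a-\sum_{a\in G\setminus T}\dot y_a$. This expression has at most $t+s\le L$ terms, so $\tau^2\le L\Lambda$ by Cauchy–Schwarz. Hence (1) is at least $-(\Delta(t)+\Delta(t+1))\Lambda$. Taking expectations proves the claim. □

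**Claim 2.6.** *If $q\le k/2$, then $\Delta(t+1)\le2\Delta(t)$ for all $t\ge0$, and $B\le2B_0$.*

*Proof.* The case $q=0$ is trivial. Otherwise $\Delta(t+1)/\Delta(t)=(k+t+1)/(k+t+2-q)\le2$.

Map each sequence of $r-2$ draws containing $g$ to the sequence with every $g$ replaced by $\bot$. This removes $g$ from $T$ and changes nothing else in $T$, so $\Delta(|T|)$ drops by at most a factor of 2. Consider a $g$-free sequence with $b$ blanks. The total probability of its preimages, divided by its own probability, is
$$(1+y_g/y_\bot)^b-1\le e^{2ry_g}-1\le e^{1/32}-1<\tfrac12 .$$
Therefore $B-B_0\le B_0$. □

If $q\le k/2$, the three claims give $M_N''\ge r^2\|d\|^2(B_0-\frac38B)\ge0$. If $q>k/2$, then for $t\le r-2$,
$$\Delta(t)+\Delta(t+1)\le h(t+2)\le\Big(\frac{k+r}{2k}\Big)^q\le\Big(\frac9{16}\Big)^{k/2}=\Big(\frac34\Big)^k,$$
and Claims 2.4 and 2.5 give the stated bound. □

*Proof of Theorem 2.1.* We first recall the block mechanism of [12]. Cover $[m]$ by at most $2m/k$ fixed $k$-sets, choose the best one, and charge VCG payments. By monotonicity and subadditivity its ratio is at least $\max\{1/k,k/(2m)\}$. This suffices unless $\beta=\sqrt{s/k}$, $k\ge256$ and $m\ge3k$. In that case we apply Lemma 2.2 to the lottery above.

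We can evaluate $M_N$ in polynomial time, because $\Pr[T_r\cap N=\emptyset,\ |T_r|=t]$ is $r!$ times the coefficient of $z^ru^t$ in
$$e^{y_\bot z}\prod_{a\in(Q\cup G)\setminus N}\big(1+u(e^{y_az}-1)\big). \tag{2}$$
For $k\ge256$ and $W\le2^{k/4}$ we have $k^2(3/4)^kW\le1/16$, so the mechanism is efficient.

Let $O$ be an optimal set, and let $x$ be uniform on a $k$-subset of $Q$ containing $O\cap Q$. Under $D_x$, each project of $O\cap Q$ is built with probability $1-(1-\frac1{4k})^r\ge\frac r{8k}$. Each pool project is built with probability at least $\frac{k-r}{2k}\ge\frac r{8k}$. So every element covered by $O$ is covered with probability at least $\frac r{8k}$. Since $r\ge\sqrt{sk}/16$, the ratio is at least
$$\frac r{8k}-\frac1{16k}\ge\frac r{16k}\ge\frac1{256}\sqrt{\frac sk}.\qquad\square$$

## 3 Hardness of Public Projects with Slack

The matching bound holds even if the lower quota is required only in expectation.

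**Theorem 3.1.** *Fix rationals $\kappa,\epsilon\in(0,1)$. Let $k=\lfloor m^\kappa\rfloor$, and let $s=s(m)\in[0,k]$ be arbitrary. Unless $NP=RP$, no efficient truthful-in-expectation mechanism with $|S|\le k$ and $\mathbf E|S|\ge k-s$ has ratio $m^\epsilon\beta(m,k,s)$ for all large $m$. This holds for one bidder with an unweighted coverage valuation in which $W\le5m^3$ and every element is covered by at most two projects.*

**Proof sketch** A mechanism with ratio $\alpha$ must offer a lottery containing about $\alpha k$ vertices of a hidden large independent set. In a graph with only small independent sets, so many vertices would span nearly $(\alpha k)^2$ edges. We make each edge cost 1 and each empty slot cost $k$. The two cases can then be told apart once $(\alpha k)^2$ is well above $sk$.

### 3.1 A Lottery on the Menu

The following lemma isolates the relabeling argument of [4, Section 4]. We bound the price by individual rationality, which removes the need for advice.

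**Lemma 3.2.** *Consider a one-bidder truthful-in-expectation mechanism with ratio $\alpha$. Run it on a coverage valuation $f$ with the projects randomly relabeled, and let $S$ be its output in the original labels. For every nonempty $A$ with $|A|\le k$ there is a random set $S'$ such that:*

1. *$S'$ obeys the size guarantees of the mechanism, and $\mathbf E|S'\cap A|\ge\alpha|A|$;*
2. *given their sizes, $S'\cap A$ and $S'\setminus A$ are independent uniform subsets of $A$ and $[m]\setminus A$;*
3. *$\mathbf E f(S)\ge\mathbf Ef(S')-k$.*

*Proof.* Let $\pi$ be the uniformly random relabeling. Suppose the bidder instead reports $X\mapsto|X\cap\pi(A)|$, written in a canonical form that depends only on the set $\pi(A)$. Let $S'$ be the resulting outcome in the original labels.

Part 1 follows from the guarantees of the mechanism. Given $\pi(A)$ and the mechanism's output, $\pi$ is uniform among the permutations mapping $A$ to that set. This gives part 2. The false report has expected price at most $|A|\le k$, and the true report has nonnegative price. Truthfulness for each $\pi$ gives part 3. □

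### 3.2 The Reduction

We use the theorem of Håstad and Zuckerman [9, 14]. For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $k$-vertex graphs with an independent set of size at least $k^{1-\delta}$ (YES) from those with none larger than $k^\delta$ (NO).

*Proof of Theorem 3.1.* Take $\delta=\epsilon/3$ and a graph on $k$ vertices. Put $\omega=k^\delta$ and $m=\lceil k^{1/\kappa}\rceil$, so that $k=\lfloor m^\kappa\rfloor$. We may assume that $k$ is large, so $m\ge2k$ and $\omega\ge33$.

Identify the vertices with a set $Z\subseteq[m]$, and let $\mathrm{ed}(S)$ count the edges inside $S\cap Z$. For an integer $1\le\theta\le4k$, define
$$f_\theta(S)=k|S|+\theta|S\cap Z|-\mathrm{ed}(S).$$
This is a coverage function. Each edge is an element covered by its two endpoints, each vertex $j$ has $k+\theta-\deg(j)$ private elements, and every other project has $k$ private elements. Taking $k$ copies of each element represents $kf_\theta$, with $W\le5m^3$.

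For every $\theta$ we run the mechanism on a random relabeling of $kf_\theta$. We accept if some run returns $S$ with
$$f_\theta(S)>k^2+2\omega\theta^2. \tag{3}$$

*NO instances.* If $|S\cap Z|=t$, Turán's theorem gives $\mathrm{ed}(S)\ge t^2/(2\omega)-t/2$. For $|S|\le k$ it follows that
$$f_\theta(S)\le k^2+(\theta+\tfrac12)t-\frac{t^2}{2\omega}\le k^2+\frac\omega2(\theta+\tfrac12)^2\le k^2+2\omega\theta^2.$$
So we never accept.

*YES instances.* Let $b=k\beta=\max\{1,\sqrt{sk},k^2/m\}\le k$, and consider an integer $\theta\in[3b,4b]$. Apply Lemma 3.2 to $kf_\theta$ and an independent set $A$ with $|A|\ge k/\omega$. Writing $a=\mathbf E|S'\cap A|$, we have
$$a\ge m^\epsilon\beta k/\omega\ge\omega^2b.$$

Condition on the two sizes in part 2 of the lemma. Each project outside $A$ lies in $S'$ with probability at most $k/(m-k)\le2k/m$, and each pair of them with probability at most $(2k/m)^2$. As $A$ spans no edge,
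$$\mathbf E[\mathrm{ed}(S')]\le ak\cdot\frac{2k}m+\frac{k^2}2\Big(\frac{2k}m\Big)^2\le2ab+2b^2 .$$
By part 3 of the lemma, together with $sk\le b^2$ and $1\le b^2$,
$$\mathbf Ef_\theta(S)\ge k(k-s)+3ab-(2ab+2b^2)-1\ge k^2+(\omega^2-4)b^2 .$$
Since $\omega\ge33$ and $\theta\le4b$, this is at least $k^2+2\omega\theta^2+1$. Feasible sets have $f_\theta\le5k^2$, so (3) holds with probability at least $1/(5k^2)$.

Stop each run after $10k^2$ times the bound on its expected running time. By Markov's inequality we still accept with probability at least $1/(10k^2)$. Repetition gives an RP algorithm. □

## 4 The Exact Threshold for Linear Slack

For $0<\sigma\le1/e$, let $\alpha(\sigma)\in(0,1-1/e]$ solve $-\alpha-\ln(1-\alpha)=\sigma$. Note that $\alpha(\sigma)\sim\sqrt{2\sigma}$ as $\sigma\to0$, and $\alpha(1/e)=1-1/e$.

**Theorem 4.1.** *Fix $\sigma\in(0,1/e]$ and $\epsilon>0$. Consider truthful-in-expectation mechanisms for coverage valuations that always build between $(1-\sigma)k$ and $k$ projects.*

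1. *There is such a mechanism with ratio $\alpha(\sigma)-\epsilon$ that is efficient when $mW\le2^{ck}$, where $c=c(\sigma,\epsilon)>0$.*
2. *Unless $NP=RP$, no efficient such mechanism has ratio $\alpha(\sigma)+\epsilon$, even for one bidder and with $m$ and $W$ polynomial in $k$.*

**Proof sketch** Making $\lambda k$ draws from a $k$-set finds a $1-e^{-\lambda}$ fraction of it and repeats about $(\lambda-1+e^{-\lambda})k$ times. With linear slack the number of repeats is concentrated, so we need not refill these slots. For the hardness, we show that a lottery achieving a better tradeoff would cover more than a $1-1/e$ fraction of a YES instance of Max $k$-cover.

### 4.1 The Mechanism

*Proof of part 1.* The number $\lambda_0=-\ln(1-\alpha(\sigma))\le1$ satisfies $\lambda_0-1+e^{-\lambda_0}=\sigma$. Choose a rational $\lambda>0$ slightly below $\lambda_0$, and then a rational $\delta>0$, so that
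$$1-e^{-\lambda}\ge\alpha(\sigma)-\epsilon/2,\qquad\lambda\le1-2\delta,\qquad\lambda-1+e^{-\lambda}\le\sigma-4\delta .$$
For bounded $k$ we run VCG over all $k$-sets, so assume that $k$ is large.

Let $Q=[m]$, $r=\lceil\lambda k\rceil$ and $\rho=((1-\delta)k-r)/(m-r)\in[0,1]$. Draw $r$ times from $x\in K$, and let $T_i$ be the set of the first $i$ draws. Form $S_0$ from $T_r$ by adding every project independently with probability $\rho$. Output $S_0$ if its size is feasible, and $\{1,\dots,k\}$ otherwise.

We claim that $S_0$ is infeasible with probability at most $\xi=3e^{-\delta^2k/3}$, *even if the last two draws are fixed arbitrarily*. By concavity and $x_j\le1/k$,
$$\mathbf E|T_{r-2}|=\sum_j\big(1-(1-x_j)^{r-2}\big)\ge k\big(1-(1-1/k)^{r-2}\big)\ge k(1-e^{-\lambda})-2 .$$
By the bounded differences inequality, $|T_{r-2}|$ falls more than $\delta k$ below its mean with probability at most $e^{-2\delta^2k}$. Outside this event,
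$$0\le r-|T_r|\le(\sigma-3\delta)k+3\le(\sigma-2\delta)k.$$
Given such a $T_r$, the size of $S_0$ is $|T_r|$ plus a binomial variable, and has mean
$$(1-\delta)k-(1-\rho)(r-|T_r|)\in[(1-\sigma+\delta)k,\ (1-\delta)k].$$
The binomial variable has mean at most $k$, so it deviates by more than $\delta k$ with probability at most $2e^{-\delta^2k/3}$. This proves the claim.

The probability that $S_0$ avoids $N$ is $(1-\rho)^{|N|}(1-\sum_{j\in N}x_j)^r$, which is convex on $K$. It differs from $M_N$ by
$$\sum_{a_1,\dots,a_r}x_{a_1}\cdots x_{a_r}\,\eta(a_1,\dots,a_r),$$
where $\eta$ is symmetric and $|\eta|$ is at most the conditional probability of infeasibility. Differentiating twice fixes two draws. By the claim, the second derivative of this difference has absolute value at most $r^2\xi\|d\|_1^2\le k^2m\xi\|d\|^2$.

We can evaluate $M_N$ using (2), with no blank or dummies, and binomial probabilities. So Lemma 2.2 applies with $\zeta=k^2m\xi$. For $c=\delta^2/3$ and large $k$, the condition $mW\le2^{ck}$ implies $\zeta W\le1/16$. Taking $x$ uniform on an optimal set shows that the ratio is at least $1-e^{-\lambda}-\xi-\frac1{16k}\ge\alpha(\sigma)-\epsilon$. □

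### 4.2 The Reduction

We use Feige's theorem [8, proof of Theorem 5.3]. For every small fixed $\delta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover the universe (YES) from those in which any $k$ sets cover at most a $1-1/e+\delta$ fraction (NO). The instances have size polynomial in $k$.

*Proof of part 2.* Suppose the ratio is $\alpha$, where $\alpha(\sigma)<\alpha\le1$. The function $\psi(a)=(1-a)e^{a+\sigma-1}$ is concave and strictly decreasing on $[0,1]$, and $\psi(\alpha(\sigma))=1/e$. Choose a rational $\delta>0$ with $e^{2\delta}\psi(\alpha)\le1/e-3\delta$.

Take an instance with $m_0\ge k$ sets. By linear programming, find $z\ge0$ with $\sum_jz_j=k$ that fractionally covers every element. If there is none, reject. Otherwise put $L=\lceil m_0/\delta\rceil$, and create $\lfloor Lz_j\rfloor+1$ projects that are copies of set $j$. There are $m\le(1+\delta)Lk$ projects, and at least $L$ of them cover each element. Give every element weight $\lceil k/\delta\rceil$, so that $k\le\delta W$, and call the valuation $f$.

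Run the mechanism on a random relabeling of $f$, and accept if $f(S)>(1-1/e+\delta)W$. This never happens on a NO instance.

On a YES instance, apply Lemma 3.2 to a set $A$ of $k$ projects that cover the universe. Condition on $|S'\cap A|=ak$ and $|S'\setminus A|=bk$, where $1-\sigma\le a+b\le1$. Each element is covered by a member of $A$. Since $k\le\delta L$, it is also covered by at least a fraction $(L-k)/m\ge(1-2\delta)/k$ of the projects outside $A$. So $S'$ misses it with probability at most
$$(1-a)\Big(1-\frac{1-2\delta}k\Big)^{bk}\le e^{2\delta}(1-a)e^{-b}\le e^{2\delta}\psi(a).$$
Since $\mathbf E[a]\ge\alpha$, Jensen's inequality gives $\mathbf Ef(S')\ge(1-1/e+3\delta)W$. Hence $\mathbf Ef(S)\ge(1-1/e+2\delta)W$, and we accept with probability at least $\delta$. Truncation and repetition give an RP algorithm as before. □

## 5 Multi-Unit Auctions that Allocate All Items

We now have $m$ identical items and $n\ge2$ bidders. Each valuation $v_i:\{0,\dots,m\}\to\mathbb R_+$ is nondecreasing, satisfies $v_i(0)=0$, and is accessed by value queries.

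**Theorem 5.1.** *For every rational $\epsilon\in(0,1/2)$ there is a truthful-in-expectation mechanism that always allocates all $m$ items and has ratio $1-2\epsilon$. On every input, its expected number of value queries and arithmetic operations is $\mathrm{poly}(n,\log m,1/\epsilon)$.*

*Proof.* Let $H=\lfloor\log_2m\rfloor+1$. For $1\le c\le m$, let $\mathrm{lev}(c)$ be the exponent of the largest power of two dividing $c$, and let $\mathrm{lev}(0)=H$. Describe an allocation by cut points $0=c_0\le c_1\le\dots\le c_n=m$, where bidder $i$ receives $c_i-c_{i-1}$ items. Put
$$b(c)=\frac1{nH}\sum_{i=1}^{n-1}\mathrm{lev}(c_i)\in[0,1].$$
Write $[c]$ for the point mass on this allocation, and $\mathrm{All}_i$ for the point mass on giving everything to bidder $i$. Our range consists of the lotteries
$$D_{c,i,j}=(1-\epsilon)[c]+\frac\epsilon n\sum_{l=1}^n\mathrm{All}_l+\frac\epsilon n\,b(c)\,(\mathrm{All}_i-\mathrm{All}_j).$$
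Each is a probability distribution over allocations of all the items.

The mechanism draws independent weights $\theta_i$, uniform on $\{1+\epsilon t/2^H: t=0,\dots,2^H-1\}$, and sets $w_i=\theta_iv_i$. It samples from a lottery $D^*$ in the range that maximizes $\sum_iw_i(D)$, where $w_i(D)$ denotes an expectation. Bidder $i$ pays
$$\frac1{\theta_i}\Big(\max_D\sum_{j\ne i}w_j(D)-\sum_{j\ne i}w_j(D^*)\Big).$$
For fixed weights this is weighted VCG over a fixed range. So it is truthful in expectation and individually rational, with nonnegative payments. Its weighted welfare is at least $(1-\epsilon)OPT$, and so its ratio is at least $\frac{1-\epsilon}{1+\epsilon}\ge1-2\epsilon$.

It remains to bound the expected cost of maximizing over the range on an arbitrary profile. This also covers the payments, which need $n$ more maximizations, each with one valuation set to zero. Let $V=\max_iv_i(m)$. The case $V=0$ is trivial, so assume $V>0$ and define
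$$\Gamma=\max_iw_i(m)-\min_iw_i(m),\qquad X=\min\{2^H,V/\Gamma\},\qquad p=\min\{2,n-1\}.$$
Here $X=2^H$ if $\Gamma=0$. Note that $\Gamma\le2V$, so $X\ge1/2$.

**Lemma 5.2.** *For fixed weights, a maximizer can be found in $\mathrm{poly}(n,H,1/\epsilon)\cdot X^p$ steps.*

*Proof.* In $D_{c,i,j}$ it is best to take $i$ with the largest $w_i(m)$ and $j$ with the smallest. We must then maximize
$$\sum_{i=1}^nw_i(c_i-c_{i-1})+\gamma\sum_{i=1}^{n-1}\mathrm{lev}(c_i),\qquad\text{where }\gamma=\frac{\epsilon\Gamma}{(1-\epsilon)n^2H}.$$
The maximum is $g_n(m)$, where $g_1=w_1$ and
$$g_{i+1}(c)=\max_{0\le a\le c}\{g_i(a)+\gamma\,\mathrm{lev}(a)+w_{i+1}(c-a)\}. \tag{4}$$
Each $g_i$ is nondecreasing, with values in $[0,\,2nV+nH\gamma]$. Extend it by $g_i(c)=g_i(m)$ for $m<c\le2^H$.

Call a dyadic interval $[t2^\ell,(t+1)2^\ell]\subseteq[0,2^H]$, with $\ell\ge0$, *steep* if $g_i$ rises by at least $\gamma$ across it. The number of steep intervals is at most
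$$J=(H+1)\min\{2^H,\ 2nV/\gamma+nH\}\le\mathrm{poly}(n,H,1/\epsilon)\cdot X .$$
The parent of a steep interval is steep. Hence a top-down search finds all of them with $O(J)$ evaluations of $g_i$.

Suppose that $a>0$ attains the maximum in (4), and let $a'=a-2^{\mathrm{lev}(a)}$. Then $\mathrm{lev}(a')\ge\mathrm{lev}(a)+1$ and $w_{i+1}(c-a')\ge w_{i+1}(c-a)$. Optimality of $a$ forces $[a',a]$ to be steep. So in (4) it suffices to try $0$ and the right endpoints of steep intervals.

Once $g_i$ is stored at these points, each evaluation of $g_{i+1}$ takes $O(J)$ steps. Proceeding through $i=1,\dots,n-1$ finds $g_n(m)$ and optimal cut points in $O(nJ^2)$ steps. For $n=2$ we only search $g_1=w_1$ and evaluate $g_2$ once, which takes $O(J)$ steps. □

**Lemma 5.3.** $\mathbf E[X^p]=O(H/\epsilon^2)$.

*Proof.* Fix a bidder $i$ with $v_i(m)=V$ and condition on $\theta_i$. Let $2\le u\le2^H$. If $X\ge u$, then every $j\neq i$ satisfies $|\theta_jv_j(m)-\theta_iV|\le V/u$. This requires $v_j(m)\ge V/4$, and confines $\theta_j$ to an interval of length at most $8/u$. The probability of that event is at most $8/(\epsilon u)+2^{-H}\le9/(\epsilon u)$.

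There are at least $p$ other bidders, with independent weights. Hence $\Pr[X\ge u]\le(9/(\epsilon u))^p$, and
$$\mathbf E[X^p]\le2^p+\int_2^{2^H}pu^{p-1}\Big(\frac9{\epsilon u}\Big)^p\,du=O(H/\epsilon^2).\qquad\square$$

The two lemmas complete the proof of the theorem. □

This is consistent with the MIDR lower bound of [4]. Each fixed choice of weights has inputs on which the maximization is slow, but each fixed input is slow for very few choices of weights.

## A Appendix for Section 2

*Proof of Lemma 2.2.* Let
$$V_i(x)=\mathbf E_{S\sim D_x}[v_i(S)],\qquad\Phi(x)=\sum_iV_i(x)-\frac{\|x\|^2}{16},\qquad\Phi_{-i}=\Phi-V_i .$$
The mechanism samples from $D_{x^*}$, where $x^*$ maximizes $\Phi$ on $K$. It charges bidder $i$ an amount with expectation $p_i=\max_K\Phi_{-i}-\Phi_{-i}(x^*)\ge0$.

Whatever bidder $i$ reports, his expected utility is $\Phi(x)-\max_K\Phi_{-i}$, where $x$ is the selected point and $\Phi$ is computed with his true valuation. Reporting the truth maximizes this and makes it nonnegative. The penalty costs at most $1/(16k)$ in welfare. Since the weights are integers, either $OPT=0$ or $OPT\ge1$, and the welfare bound follows. None of this depends on $W$.

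Now assume $\zeta W\le1/16$. An element of weight $w$ covered by $N$ contributes $w(1-M_N)$ to $\Phi$. Therefore
$$\Phi''\le(\zeta W-\tfrac18)\|d\|^2\le-\tfrac1{16}\|d\|^2,$$
and the same holds for each $\Phi_{-i}$. In particular $\Phi(x^*)-\Phi(x)\ge\|x-x^*\|^2/32$ on $K$.

These functions are polynomials of degree at most $2k$ that we can evaluate, so their gradients can be computed by interpolation. The ellipsoid method thus approximates $x^*$, $y(x^*)$ and each $p_i$ to within $2^{-b}$, in time polynomial in $b$ and the input size.

To draw exactly from $y(x^*)$, we proceed as in [5, 6]. Reveal the bits of a uniform $u\in[0,1)$, and increase $b$ until the position of $u$ among the partial sums of $y(x^*)$ is certain. Precision $b$ is insufficient with probability at most $\mathrm{poly}(m)\,2^{-b}$, so the expected time is polynomial. In the same way we compute and charge $\lfloor p_i+u\rfloor$ for a fresh uniform $u$. This amount is nonnegative and has expectation exactly $p_i$. □
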